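\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\disp}{\operatorname{disp}}
\newcommand{\cost}{\operatorname{cost}}

\title{Asymptotically Optimal Solutions for Shifting Checkers with Long Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exchanging $n$ black and $m$ white checkers in a row with one vacancy takes $nm+n+m$ slides and jumps. We determine how much is gained when a checker may jump over up to $k$ checkers, for fixed $k$. The exchange then takes $2nm/(k+1)+O(n+m)$ moves. Every arrangement of $N$ numbered checkers can be sorted in $N^2/(2k)+O(N^{3/2})$ moves, and the reversed arrangement needs that many. For $k\ge4$, the optimal solution for a uniformly random arrangement has $(1+o(1))N^2/(3(k+1))$ moves, both on average and with high probability. This formula for the average is false for $k\le2$, and the case $k=3$ is left open.
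\end{abstract}

\section{Introduction}

A lower bound for a puzzle usually comes from a quantity that no single move can change by much. The difficult part is to find out whether the rules allow nearly all moves to make the largest possible progress.

In the game of shifting the checkers, $N$ checkers occupy a row of $N+1$ cells. A checker may slide into the vacant cell, or jump into it over one other checker. Moves may go in either direction, and the color of the jumped checker does not matter. In the classical instance, $n$ black checkers are on the left of the vacancy, $m$ white checkers are on its right, and the two groups must change sides. Bradley and Thomas [2] proved that the optimum is $n^2+2n$ when $n=m$. Wang, Wang, Wu and Zhu [11] obtained $nm+n+m$ in general, and closed their paper with the problem of reversing numbered checkers. Dudeney [4] had given solutions of that problem with $N^2/2+O(N)$ moves.

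The leading terms of these results cannot be improved under the classical rules. We ask how far they improve with longer jumps. Fix $k\ge1$ and put $d=k+1$. From now on, a \emph{move} takes a checker into the vacant cell from any cell at distance at most $d$. All implied constants depend only on $k$.

There are two obvious lower bounds. A move removes at most $k$ inversions, and it carries one checker at most $k+1$ cells. For $k\ge2$ it is not clear that either bound can be reached, because the single vacancy has to travel back over every stretch that it has crossed. We show that each bound is asymptotically exact on a natural problem.

\begin{center}
\begin{tabular}{|l|c|l|c|}
\hline
\textit{Problem} & \textit{Range} & \textit{Optimal number of moves} & \textit{Tight bound}\\\hline
Exchanging two colors & $k\ge1$ & $2nm/(k+1)+O(n+m)$ & distance\\\hline
Reversal, and the worst case & $k\ge1$ & $N^2/(2k)+O(N^{3/2})$ & inversions\\\hline
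Random arrangement & $k\ge4$ & $N^2/(3(k+1))+O(N^{3/2}\sqrt{\log N})$ & distance\\\hline
\end{tabular}
\end{center}

The last two rows are the main results. Long jumps speed up the exchange by a factor of $(k+1)/2$, but they speed up the reversal by a factor of $k$. Reversing by repeated exchanges of halves takes about $N^2/(k+1)$ moves, which is almost twice the optimum for large $k$. For a random arrangement and $k\ge4$, almost all moves of an optimal solution are jumps of full length toward the destination of the moving checker.

We know of no earlier determination of these constants for $k\ge2$. The closest work concerns Winkler's puzzle of reversing a row of bins by swaps between neighboring bins, which has no vacancy. With two balls per bin, Ito, Teruyama and Yoshida [6] showed that an inversion bound is asymptotically tight; see also [10]. With more balls, the algorithms of [8] do not meet the corresponding bound. We borrow three ideas. Reduction to two colors is the zero-one principle for sorting networks [7]. Expressing a height function as an optimum over paths is standard for exclusion processes [9]. The schedule in Section 4 was suggested by the trajectories of a common period that appear in random sorting networks [1].

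The rest of the paper has five sections. Section 2 gives the lower bounds. Section 3 describes a general construction algorithm and applies it to two colors. Section 4 treats the worst case and Section 5 the average case. Section 6 lists what remains open.

\section{Lower Bounds and Local Moves}

The \emph{word} of a position lists its checkers from left to right, ignoring the vacancy. Slides do not change the word. For a permutation $\pi=\pi_1\cdots\pi_N$, let $L_k(\pi)$ be the least number of moves that turn $\pi$ into $12\cdots N$, with the vacancy in the first cell at the start and at the end. Any other convention for the vacancy changes this number by at most $2N$. Let $\inv(\pi)$ be the number of inversions of $\pi$, and let
\begin{equation}\label{disp}
\disp(\pi)=\sum_{i=1}^N|\pi_i-i|=2\sum_{p=1}^N\#\{i\le p:\pi_i>p\}.
\end{equation}

\begin{lemma}\label{lower}
We have $L_k(\pi)\ge\inv(\pi)/k$ and $L_k(\pi)\ge\disp(\pi)/d$. Exchanging $n$ black and $m$ white checkers takes at least $(2nm+n+m)/d$ moves.
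\end{lemma}
\noindent{\bf Proof.}
A move changes the order of at most $k$ pairs, and displaces one checker by at most $d$ cells. In the exchange, the black checkers travel at least $n(m+1)$ cells in total and the white ones at least $m(n+1)$. $\Box$

\begin{lemma}\label{local}
{\rm(a)} If a window of at most $2d$ consecutive cells contains the vacancy, then its checkers can be permuted arbitrarily in $O(1)$ moves inside the window, with the vacancy returning to its cell.

{\rm(b)} A word with $I$ inversions can be sorted in $O(I+N)$ moves. Also $L_k(\pi)=O(\disp(\pi)+N)$.
\end{lemma}
\noindent{\bf Proof.}
Write $\square$ for the vacancy. The jump $\square xy\to yx\square$ transposes two adjacent letters of the word, and slides bring the vacancy wherever it is needed. This proves (a). Insertion sort makes $I$ adjacent transpositions, and its point of work travels a total distance $O(I+N)$. The last claim follows from the Diaconis--Graham inequality $\inv(\pi)\le\disp(\pi)$, valid for every permutation [3]. $\Box$

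\medskip
For the upper bounds we may assume that $N=dM$ with $M$ even. Otherwise we set aside the last $r<2d$ checkers and sort the others by their relative order. At most $2dN$ inversions remain, and Lemma~\ref{local} removes them in $O(N)$ moves.

\section{A Construction Algorithm}

\subsection{Rounds and schedules}

Cut the word into $M$ \emph{blocks} of $d$ consecutive letters. For $1\le j<M$, \emph{link} $j$ joins blocks $j$ and $j+1$. Suppose that the checkers have colors in $\{1,\dots,J\}$, and are to be sorted by increasing color.

A \emph{round} is an interval $I$ of links, which are said to be \emph{active}. It is executed as follows. In each block that meets an active link, choose two different checkers: a \emph{low} one of least color and a \emph{high} one of greatest color. Then, simultaneously for all $j\in I$, exchange the high checker of block $j$ with the low checker of block $j+1$, unless the former has the smaller color. The order inside the blocks is not prescribed.

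A \emph{schedule} is a sequence of rounds $I_1,\dots,I_T$, and its \emph{size} is $S=\sum_t|I_t|$. Empty rounds are allowed. A \emph{stage} is a run of consecutive rounds in which the left endpoints of the nonempty rounds first weakly decrease and then weakly increase. For example, if $\Omega$ is an open convex subset of the strip $\{(j,t):0<j<M\}$, then the rounds $I_t=\{j\in\mathbb Z:(j,t)\in\Omega\}$ form a stage, because the left boundary of $\Omega$ is a convex function of $t$.

The next lemma shows that an active link costs only two moves, apart from a small total overhead.

\begin{lemma}\label{sim}
A schedule of size $S$ with $T$ rounds and $Q\ge1$ stages can be executed on any word with $J$ colors in $2S+O(J(M+T)+QM)$ moves.
\end{lemma}
\noindent{\bf Proof.}
Consider a nonempty round $I=\{p,\dots,q-1\}$. Slide the vacancy to the cell $e$ just before block $p$. These slides cost $O(M)$ per stage. Let $f_j$ and $l_j$ be the first and last cells now occupied by block $j$. Move the vacancy along the route
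$$e,\ f_p,\ f_{p+1},\ \dots,\ f_q,\ l_q,\ l_{q-1},\ \dots,\ l_p,\ e.$$
This takes $2|I|+3$ legal moves. For each $j\in I$ it sends the checker in $f_{j+1}$ to $f_j$ and the checker in $l_j$ to $l_{j+1}$. It also sends the checker in $f_p$ to $l_p$ and the checker in $l_q$ to $f_q$. Call this permutation the \emph{rotation}. Along the route we make two kinds of repairs.

\begin{enumerate}
\item Just before the vacancy enters $f_j$, block $j$ is still intact. Unless $f_j$ holds its least color and $l_j$ its greatest color, sort the block.
\item Just after the checker from $l_j$ arrives in $l_{j+1}$, compare it with the checker now in $f_j$. If it has the smaller color, exchange the two.
\end{enumerate}

Each repair costs $O(1)$ moves by Lemma~\ref{local}(a). The outcome is the same as making all repairs of the first kind, then the rotation, and then all repairs of the second kind. Hence it is an execution of the round.

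To count the repairs, let $\Phi$ be the sum over all blocks of the color of the last checker minus the color of the first checker. Then $|\Phi|\le JM$, and the slides between rounds do not change $\Phi$. Every repair increases $\Phi$ by at least 1. In a rotation only two checkers pass between first and last cells, so $\Phi$ decreases by at most $2J$. Therefore there are at most $2JM+2JT$ repairs in all. $\Box$

\subsection{The effect of a schedule}

Fix a color, and call the checkers of greater color \emph{dark}. Let $H_j^t$ be the number of dark checkers in the first $j$ blocks after round $t$, for $0\le j\le M$. Round $t$ lowers $H_j$ by 1 exactly when $j\in I_t$, block $j$ contains a dark checker, and block $j+1$ is not entirely dark. Otherwise $H_j$ is unchanged. Thus
\begin{equation}\label{rec}
H_j^t=\max\{H_j^{t-1}-1,\ H_{j-1}^{t-1},\ H_{j+1}^{t-1}-d\}\qquad(j\in I_t).
\end{equation}

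A \emph{walk} from $i$ to $j$ is a sequence $i=w_0,w_1,\dots,w_T=j$ in $\{0,\dots,M\}$ in which each round $t$ is of one of three types:
\begin{itemize}
\item $w_t\notin I_t$ and $w_t=w_{t-1}$, at cost $0$;
\item $w_t\in I_t$ and $w_t=w_{t-1}$, at cost $1$;
\item $w_t\in I_t$ and $|w_t-w_{t-1}|=1$, at cost $d/2$. We call this a \emph{step}.
\end{itemize}
The cost of the walk is the sum of these costs.

\begin{lemma}\label{walk}
For every $j$ there is a walk $w$ from some $i$ to $j$ such that
$H_j^T=H_i^0+\frac d2(j-i)-\cost(w)$.
\end{lemma}
\noindent{\bf Proof.}
Put $G_j^t=H_j^t-dj/2$. Then (\ref{rec}) reads
$G_j^t=\max\{G_j^{t-1}-1,\ G_{j-1}^{t-1}-d/2,\ G_{j+1}^{t-1}-d/2\}$.
Starting from $G_j^T$, follow a maximizing term backward through the rounds. $\Box$

\subsection{The special case of two colors}

\begin{theo}\label{two}
For fixed $k\ge1$, the least number of moves that exchange $n$ black and $m$ white checkers is $2nm/(k+1)+O(n+m)$.
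\end{theo}
\noindent{\bf Proof.}
The lower bound is in Lemma~\ref{lower}. For the upper bound, let $N=n+m=dM$ and let the black checkers be dark. The initial and the desired values of $H_j$ are
$$U_j=\min(dj,n),\qquad V_j=\max(0,dj-m).$$
Index the rounds by the integers $-N<t\le N$, and make link $j$ active in round $t$ when
$V_j-1<dj/2-t<U_j$.
Since $U$ is concave and $V$ is convex, these rounds form one stage. Link $j$ is active at most $U_j-V_j+1$ times. The function $\min(x,n)-\max(0,x-m)$ is 1-Lipschitz and has integral $nm$ over $[0,N]$, so $S\le nm/d+O(N)$.

We claim that $H_j^t\le\max(V_j,dj/2-t)$. This holds at $t=-N$, and it always holds for $j=0,M$. For an active link it follows by induction from (\ref{rec}), since $V_{j-1}\le V_j$, $V_{j+1}-d\le V_j$ and $d/2\ge1$. For an inactive link, either $dj/2-t\ge U_j\ge H_j^t$, or the bound from the previous round already equals $V_j$.

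At $t=N$ we get $H_j\le V_j$ for all $j$, so the word is sorted except inside one block. Lemmas~\ref{local} and~\ref{sim}, with $J=2$, give $2nm/d+O(N)$ moves. $\Box$

\subsection{The general case}

For numbered checkers, put $K(i,j)=\#\{p\le di:\pi_p>dj\}$ and $P=\lceil\sqrt M\rceil$. The following lemma reduces an upper bound for the game to a lower bound for walks.

\begin{lemma}\label{reduce}
Let $E\ge0$, and consider a schedule of size $S$ with $O(M)$ rounds and $O(\sqrt M)$ stages. Suppose that, for all $i$ and $j$, every walk from $i$ to $j$ costs at least $K(i,j)+\frac d2(j-i)-E$. Then
$$L_k(\pi)\le 2S+O(N^{3/2}+NE).$$
\end{lemma}
\noindent{\bf Proof.}
Give checker $v$ the color $\lceil v/(dP)\rceil$, so that $J\le P$. By Lemma~\ref{sim}, the schedule can be executed in $2S+O(N^{3/2})$ moves. Let $\sigma$ be the resulting word.

If $j\le M$ is a multiple of $P$, we may take the checkers $v>dj$ as the dark ones. Then $H_i^0=K(i,j)$, and Lemma~\ref{walk} shows that at most $E$ of the first $dj$ letters of $\sigma$ exceed $dj$. Given $p$, take the largest such $j$ with $dj\le p$. It follows that at most $E+dP$ of the first $p$ letters exceed $p$. By (\ref{disp}), $\disp(\sigma)\le2N(E+dP)$, and Lemma~\ref{local}(b) finishes the sorting. $\Box$

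\section{The Optimal Solution in the Worst Case}

In the schedule of this section, each link is active at a constant rate, which is lower near the ends of the row. Put
$$\ell(x)=\min(x,M-x),\qquad \delta(x)=\min(1,2x/M)^{1-2/d}\quad(x>0).$$
The exponent is chosen so that, for $0<a\le M/2$,
\begin{equation}\label{iso}
\delta(a)\left(\frac{dM}2-2\int_a^{M/2}\frac{dy}{\delta(y)}\right)
=\delta(a)\cdot\frac{dM}2\left(\frac{2a}M\right)^{2/d}=da.
\end{equation}
Informally, a checker travels between blocks $a$ and $M-a$ and then rests, and the resting times are such that all checkers oscillate with the same period. The proof uses only (\ref{iso}).

The schedule has $Q=\lceil dM/(2P)\rceil$ identical stages of $P$ rounds each. Link $j$ is active in the first $\lceil P\delta(\ell(j)+P)\rceil$ rounds of each stage. The rounds of a stage are nested intervals, as required. Since $\delta$ is nondecreasing and at most 1,
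$$\sum_{j=1}^{M-1}\delta(\ell(j)+P)\le2\int_0^{M/2}\delta(x)\,dx+O(P)=\frac{dM}{2k}+O(P).$$
Together with $QP\le dM/2+P$, this gives
\begin{equation}\label{size1}
S\le\frac{N^2}{4k}+O(N^{3/2}).
\end{equation}

\begin{lemma}\label{worst}
In this schedule, every walk from $i$ to $j$ costs at least $\frac d2\min(i+j,\,2M-i-j)$.
\end{lemma}
\noindent{\bf Proof.}
Let $a=\min_t\ell(w_t)$. The schedule and the claim are invariant under the reflection $x\mapsto M-x$, so we may assume that the walk visits $a$. If $a=0$, its steps alone cost at least $\frac d2(i+j)$. Assume that $a\ge1$. Give a step between $x$ and $x+1$ the weight
$$\omega=\int_x^{x+1}\frac{\delta(a)}{\delta(\ell(y))}\,dy\le1.$$

Consider one stage. Let $\mu$ be the least value of $\ell$ on the positions of the walk in this stage, including the starting position, and put $\rho=\delta(\mu+P)$. All these positions satisfy $\mu\le\ell\le\mu+P$. Hence $w_t\in I_t$ in at least $P\rho$ rounds of the stage, and every step of the stage has weight at least $\delta(a)/\rho$.

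Subtract $d/2-\omega$ from the cost of each step. Every round with $w_t\in I_t$ still costs at least $\delta(a)/\rho$, so the stage still costs at least $P\delta(a)$. Summing over the stages gives
\begin{equation}\label{stagesum}
\cost(w)\ge\frac{dM}2\,\delta(a)+\sum_{\text{steps}}\left(\frac d2-\omega\right),
\end{equation}
and all terms of the sum are nonnegative.

Choose integers $i'\in[a,i]$ and $j'\in[a,j]$ with $i'+j'=\min(i+j,M)$. This is possible because $2a\le M$. The walk crosses $[a,i']$ before its visit to $a$, and crosses $[a,j']$ after it. Put $\theta(x)=\int_a^x dy/\delta(\ell(y))$. The integrand is positive and symmetric about $M/2$, so
$$\theta(i')+\theta(j')\le\theta(i')+\theta(M-i')=2\theta(M/2).$$
By (\ref{stagesum}) and (\ref{iso}),
$$\cost(w)\ge\frac{dM}2\,\delta(a)+\frac d2(i'+j'-2a)-2\delta(a)\theta(M/2)=\frac d2\min(i+j,M).$$
Finally, $\min(i+j,M)\ge\min(i+j,2M-i-j)$. $\Box$

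\begin{theo}\label{main1}
For fixed $k\ge1$, every permutation $\pi$ of $N$ checkers satisfies $L_k(\pi)\le N^2/(2k)+O(N^{3/2})$. The reversed arrangement needs at least $N(N-1)/(2k)$ moves. Consequently, the optimum for the reversal and the diameter of the state graph are both $N^2/(2k)+O(N^{3/2})$.
\end{theo}
\noindent{\bf Proof.}
We always have $K(i,j)\le d\min(i,M-j)$, and therefore
$$K(i,j)+\tfrac d2(j-i)\le\tfrac d2\min(i+j,\,2M-i-j).$$
By Lemma~\ref{worst}, Lemma~\ref{reduce} applies with $E=0$, and (\ref{size1}) gives the upper bound. The lower bound is Lemma~\ref{lower}. For the diameter, number the checkers according to the target position. $\Box$

\section{The Optimal Solution in the Average Case}

In this section $k\ge4$, so $d\ge5$. In a random arrangement, about $Nx(1-x)$ checkers must cross link $j=xM$ in each direction. To meet the distance bound, we can activate the link essentially only that many times. The remaining freedom is the timing of these activations.

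\subsection{The schedule}

Put
$$\psi(j)=\frac N2\cdot\frac jM\left(1-\frac jM\right)\le\frac N8.$$
Let $s$ be the odd step function on $[-1/8,1/8]$ given in Table 1. Its values at the breakpoints are irrelevant.

\begin{table}[h]
\caption{The slopes of the layers}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$h$ & $(0,\,0.05)$ & $(0.05,\,0.08)$ & $(0.08,\,0.11)$ & $(0.11,\,0.125)$\\\hline
$s(h)$ & $1$ & $1/2$ & $0$ & $-1/2$\\\hline
$1+s(h)$ & $2$ & $3/2$ & $1$ & $1/2$\\\hline
$1+s(-h)$ & $0$ & $1/2$ & $1$ & $3/2$\\\hline
\end{tabular}
\end{center}
\end{table}

Scaling the four intervals and their negatives by $N$ divides $[-N/8,N/8]$ into eight \emph{layers}. The schedule has one stage for each layer, in increasing order. Write $[z]_u^v=\max(u,\min(z,v))$. In the stage of a layer $[u,v]$ with slope $s$, index the rounds by the integers $-N<t\le N$, and for $-N\le t\le N$ put
$$\zeta_t(j)=[\,t+sj\,]_u^v,\qquad \eta_t(j)=[\,\zeta_t(j)\,]_{-\psi(j)}^{\psi(j)}.$$
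Link $j$ is active in round $t$ when $\eta_t(j)>\eta_{t-1}(j)$. Equivalently,
$$\max\{t-1+sj,\ u,\ -\psi(j)\}<\min\{t+sj,\ v,\ \psi(j)\}.$$
Since $\psi$ is concave, this condition defines an open convex set, so these rounds do form a stage.

During the stage, $\zeta(j)$ rises from $u$ to $v$ for every $j$. Thus the values of $\zeta$ and $\eta$ at the end of one stage agree with those at the start of the next. Over the whole schedule, the \emph{height} $\eta(j)$ rises from $-\psi(j)$ to $\psi(j)$. In each stage, the number of activations of link $j$ exceeds the rise of its height by at most 2. Hence
\begin{equation}\label{size2}
S\le\sum_{j=1}^{M-1}(2\psi(j)+16)=\frac{N^2}{6d}+O(N).
\end{equation}

\subsection{An inequality for the slopes}

For $0\le\lambda\le2$, define
$$m_\lambda(h)=\min\left(1,\frac{\lambda}{1+s(h)}\right),$$
with $m_\lambda(h)=1$ where $s(h)=-1$. The slopes in Table 1 were chosen to make the next lemma true. All decimals in its proof are exact.

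\begin{lemma}\label{ineq}
Let $a,b\ge0$ and $D=1-a-b\ge0$. Put $A=a(1-a)/2$ and $B=b(1-b)/2$. There is a $\lambda\in[0,2]$ such that
\begin{equation}\label{goal}
\int_{-A}^{B}m_\lambda(h)\,dh-\frac{\lambda D}5\ge ab.
\end{equation}
\end{lemma}
\noindent{\bf Proof.}
Put $Z_\lambda=\int_{-A}^B(1-m_\lambda(h))\,dh$. Since $A+B-ab=D(1-D)/2$, inequality (\ref{goal}) says that
$$g_\lambda:=Z_\lambda-\left(\frac12-\frac\lambda5\right)D+\frac{D^2}2\le0.$$
Write $x_+=\max(x,0)$. Table 1 gives $Z_2=0$ and
\begin{align}
Z_1&\le0.035+\tfrac13(A-0.11)_+,\label{z1}\\
Z_{1/2}&\le\min\{0.0725,\ 0.0175+B/2\}+\tfrac12(A-0.08)_++\tfrac16(A-0.11)_+.\label{zh}
\end{align}
For (\ref{zh}), note that the integral over $[0,B]$ is concave in $B$, equals $0.0175+B/2$ on $[0.08,0.11]$, and is constant after that.

Put $e=a-b$ and $y=D-0.4$. Then $A+B=(1-D^2-e^2)/4$ and $a=0.3+(e-y)/2$. The tangent to $a(1-a)/2$ at $a=0.3$ gives
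\begin{equation}\label{tan}
A\le0.105+0.1(e-y).
\end{equation}
If $A\ge0.08$, then (\ref{zh}) gives
\begin{equation}\label{gh}
g_{1/2}\le\tfrac18(3D^2-3.2D+0.82)-\tfrac18e^2+\tfrac16(A-0.11)_+.
\end{equation}
We distinguish eight cases.

\begin{enumerate}
\item $D\le0.2$. Then $g_2=D^2/2-0.1D\le0$.

\item $0.2\le D\le0.4$. As $A\le0.125$, we have $Z_1\le0.04\le0.3D-D^2/2$, so $g_1\le0$.

\item $0.4\le D\le0.44$ and $A\le0.11$. Then $Z_1\le0.035<0.0352\le0.3D-D^2/2$, so $g_1\le0$.

\item $0.4\le D\le0.44$ and $A>0.11$. By (\ref{z1}), (\ref{gh}) and (\ref{tan}),
\begin{align*}
g_1+g_{1/2}&\le\tfrac78y^2-0.0025+\tfrac12(A-0.11)-\tfrac18e^2\\
&\le\tfrac78y^2-0.05y-\tfrac18(e-0.2)^2\le0,
\end{align*}
since $0\le y\le0.04$. So one of $g_1$ and $g_{1/2}$ is at most 0.

\item $0.44\le D\le0.6$ and $A\ge0.08$. The convex function $3D^2-3.2D+0.82$ is negative at both endpoints. By (\ref{tan}), $A-0.11\le0.1e-0.009$, and $0.1e-0.009\le\frac34e^2$ for every real $e$. So (\ref{gh}) gives $g_{1/2}\le0$.

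\item $0.44\le D\le0.52$ and $A<0.08$. Then $Z_{1/2}\le0.0725$, while $0.4D-D^2/2=0.08-y^2/2\ge0.0728$. So $g_{1/2}\le0$.

\item $D\ge0.52$ and $ab\le0.05$. Take $\lambda=0$. The left side of (\ref{goal}) is $\min(A,0.05)$. Moreover $ab\le A$, because $b\le1/2-a\le(1-a)/2$.

\item $D\ge0.52$ and $ab>0.05$. Then $a+b>0.4$, so $D<0.6$, and by Case 5 we may assume that $A<0.08$. We have $b\le1/3$, since otherwise $a+b>b+0.05/b>1/3+0.15>0.48$. Also $a>0.05/b\ge0.3-0.45b$, so $0<y<0.3-0.55b$. By (\ref{zh}),
\begin{align*}
g_{1/2}&\le0.0175+\tfrac14b(1-b)-0.08+\tfrac12(0.3-0.55b)^2\\
&=-0.0175+0.085b-0.09875b^2.
\end{align*}
The last expression increases on $[0,1/3]$ and equals $-1/7200$ at $b=1/3$.
\end{enumerate}
These cases cover all possibilities. $\Box$

\subsection{The cost of a walk}

\begin{lemma}\label{avg}
Let $d\ge5$. In the schedule of Section 5.1, every walk from $i$ to $j$ costs at least
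$$C(i,j)=\frac{d\,i(M-j)}M+\frac d2(j-i).$$
\end{lemma}
\noindent{\bf Proof.}
Stop the walk at the first moment when its position $x$ has reached its final height, that is, when $\eta(x)=\psi(x)$. The rest of the walk costs at least $\frac d2|j-x|$, which is at least $C(i,j)-C(i,x)$. It therefore suffices to bound the stopped walk, and we rename its endpoint $j$. The height of its position starts at $-\psi(i)$ and ends at $\psi(j)$.

Suppose first that $i\le j$. Fix $\lambda\in[0,2]$ and put $\Lambda(z)=\int_0^z m_\lambda(y/N)\,dy$. Consider a round $t$ of the stopped walk, in a stage with slope $s$. Let $\epsilon=w_t-w_{t-1}$, let $c$ be the cost of the round, and put
$$\Gamma=\Lambda(\eta_t(w_t))-\Lambda(\eta_{t-1}(w_{t-1})).$$
We claim that
\begin{equation}\label{onestep}
c\ge\Gamma+(d/2-\lambda)\epsilon.
\end{equation}
If $w_t$ is inactive, then $c=\Gamma=\epsilon=0$. If $w_t$ is active, then its height has just increased, so $\eta_t(w_t)\le\zeta_t(w_t)$. Since the walk had not yet stopped, $\eta_{t-1}(w_{t-1})\ge\zeta_{t-1}(w_{t-1})$. Both values of $\zeta$ lie in the current layer, where $\Lambda$ has a constant slope $m\in[0,1]$ with $m(1+s)\le\lambda$. The quantity $t+sw_t$ has increased by $1+s\epsilon\ge0$. Therefore
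$$\Gamma\le m(1+s\epsilon).$$
For $\epsilon=1$, $0$, $-1$, this is at most $\lambda$, $1$, $2$ respectively. The costs in these cases are $d/2$, $1$, $d/2$. Since $d-\lambda\ge2$, inequality (\ref{onestep}) holds in each case.

Summing (\ref{onestep}) over the stopped walk gives
$$\cost(w)\ge\left(\frac d2-\lambda\right)(j-i)+N\int_{-\psi(i)/N}^{\psi(j)/N}m_\lambda(h)\,dh.$$
If $i>j$, the same argument applies with $-\epsilon$ in place of $\epsilon$ and $-s$ in place of $s$. Because $s$ is odd, this replaces $m_\lambda(h)$ by $m_\lambda(-h)$, and we obtain the displayed bound with $i$ and $j$ interchanged.

Now put $a=\min(i,j)/M$ and $b=1-\max(i,j)/M$, and define $D,A,B$ as in Lemma~\ref{ineq}. We have $|i-j|=ND/d\le ND/5$. In both cases, therefore,
$$\cost(w)\ge\frac d2|i-j|+N\left(\int_{-A}^Bm_\lambda(h)\,dh-\frac{\lambda D}5\right).$$
With the value of $\lambda$ from Lemma~\ref{ineq}, this is at least $\frac d2|i-j|+Nab=C(i,j)$. $\Box$

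\medskip
The schedule works for every permutation that is spread evenly. Define the \emph{discrepancy} of $\pi$ by
$$\Delta(\pi)=\max_{1\le p,q\le N}\left|\#\{i\le p:\pi_i>q\}-\frac{p(N-q)}N\right|.$$

\begin{theo}\label{main2}
For fixed $k\ge4$, every permutation $\pi$ of $N$ checkers satisfies
$$L_k(\pi)=\frac{N^2}{3(k+1)}+O\bigl(N^{3/2}+N\Delta(\pi)\bigr).$$
If $\pi$ is uniformly random, then with probability at least $1-2/N^2$,
$$L_k(\pi)=\frac{N^2}{3(k+1)}+O\bigl(N^{3/2}\sqrt{\log N}\bigr),$$
and the mean of $L_k(\pi)$ satisfies the same estimate. For $k=1$ and $k=2$, this estimate for the mean is false.
\end{theo}
\noindent{\bf Proof.}
By (\ref{disp}), $\disp(\pi)\ge(N^2-1)/3-2N\Delta(\pi)$, so the lower bound follows from Lemma~\ref{lower}.

Setting aside fewer than $2d$ checkers and renumbering the others changes the discrepancy by $O(1)$. Hence we may assume that $N=dM$ with $M$ even. Then $K(i,j)\le d\,i(M-j)/M+\Delta(\pi)$. By Lemma~\ref{avg}, Lemma~\ref{reduce} applies with $E=\Delta(\pi)$, and (\ref{size2}) gives the upper bound.

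For random $\pi$, each count in the definition of $\Delta(\pi)$ is hypergeometric. Hoeffding's inequality for sampling without replacement [5] says that it differs from its mean by more than $z$ with probability at most $2e^{-2z^2/p}$. Taking $z=\sqrt{2N\ln N}$ and summing over the $N^2$ pairs $(p,q)$ shows that $\Delta(\pi)\le z$ with probability at least $1-2/N^2$. The estimate for the mean follows because $L_k(\pi)=O(N^2)$ for every $\pi$.

Finally, the mean number of inversions is $N(N-1)/4$, so the mean of $L_k(\pi)$ is at least $N(N-1)/(4k)$ for every $k$. For $k\le2$ we have $1/(4k)>1/(3(k+1))$. $\Box$

\section{Concluding Remarks}

For every fixed jump length, we have found the leading term of the optimum for the two-color exchange and for the worst arrangement of numbered checkers. For $k\ge4$ we have also found it for a random arrangement. All three upper bounds come from one algorithm, run with different schedules, and each matches a bound from Lemma~\ref{lower}.

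We have not determined the average for $k\le3$. The case $k=3$ is critical, because the inversion bound and the distance bound both equal $N^2/12$ to leading order. To reach that value, almost every move would have to remove three inversions and also bring a checker four cells closer to its destination. We do not know whether this is possible. It also remains open, for $k\ge2$, whether the error term in Theorem~\ref{main1} can be reduced to $O(N)$.

\end{document}
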